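# Fitted Occupancy-Ratio Evaluation without Log-Convexity: A Classification of the Convergent Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted occupancy-ratio evaluation (FORE) alternates an adjoint Bellman step with a Kullback–Leibler (KL) projection. It is known to converge under realizability alone when the class of log-ratios is convex. We determine which other classes have this property, among all real-analytic parametrizations that satisfy a mild rank condition. FORE converges in every realizable problem if and only if, for some real $\alpha$, the $\alpha$-th powers of the unnormalized ratios form a convex set. The known case is the limit $\alpha=0$. On every such class, the unchanged algorithm contracts an $\alpha$-divergence by the discount factor. Away from these power families, almost any member of the class can be made an attracting fixed point while almost any other member is the true ratio. This happens for softplus links and for smooth neural networks of every width and depth. The same convexity condition characterizes convergence of on-policy fitted $Q$-evaluation. Finally, the case $\alpha=1/2$ gives a finite-sample oracle inequality for FORE with a universal constant and no positivity, tail, or smoothing assumption.

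## 1 Introduction

Fitted methods for offline policy evaluation compose a Bellman step with a projection, and the composition can be unstable even when the class contains the target. Van der Laan and Kallus (2026a) found an important exception. Their method, FORE, applies the adjoint Bellman operator to an occupancy ratio and projects the result in KL divergence. If the log-ratio class is convex and contains the truth, the iterates converge geometrically.

Convexity enters their proof through a Pythagorean inequality, but the algorithm can be run on any class. Its authors suggest neural networks, and one might equally use mixtures, squares of linear functions, or a softplus output. These classes are generally not convex on the log scale. We therefore ask: **for which ratio classes does realizability alone make FORE converge?**

The answer has two parts. First, the divergence used for fitting need not be the one that contracts. The adjoint Bellman operator contracts every $f$-divergence, and the shape of the class decides which of them the KL projection respects. This gives a one-parameter family of sufficient conditions. Second, these conditions are exhaustive. Convergence for all transition kernels forces a differential equation on the parametrization, whose solutions are the power families.

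**Contributions.**

1. We prove that FORE contracts an $\alpha$-divergence on every $\alpha$-convex class, finite-dimensional or not (Theorem 3.2).
2. We prove the converse for analytic classes. The same condition is necessary and sufficient for on-policy fitted $Q$-evaluation (FQE) (Theorem 4.1).
3. We show that, outside the power families, almost every candidate is an attracting wrong answer in some realizable problem (Theorem 4.2). In single-index models, exactly the Box–Cox links guarantee convergence (Corollary 4.3).
4. We give a finite-sample bound for squared classes that allows the true ratio to vanish on an unknown set (Theorem 5.1).

### 1.1 Related Work

**Occupancy-ratio estimation.** Guarantees for minimax estimators rely on a rich critic class (Uehara et al., 2021). FORE removes that requirement for convex log-ratio classes, and its isotonic version also uses such a class (van der Laan and Kallus, 2026a,b). The first of these papers notes that the adjoint operator contracts all $f$-divergences, which is our starting point. Van der Laan, Syrgkanis and Kallus (2026) handle finite classes by replacing the fitted iteration with a tournament. Our question concerns the iteration itself.

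**Information projections.** Power families are the $\alpha$-families of Amari and Nagaoka (2000), up to indexing. Van Erven and Harremoës (2014) and Kumar and Sason (2016) project onto $\alpha$-convex sets using a matching Rényi divergence. We keep the KL projection, because its loss is estimable from transitions. Two cases of Lemma 3.1 are known: $\alpha=0$ is the inequality used for FORE, and $\alpha=1$ follows from the four-points property of Csiszár and Tusnády (1984).

**Nonlinear value approximation.** Tsitsiklis and Van Roy (1997) proved convergence of on-policy linear temporal-difference learning and built a divergent nonlinear class. Brandfonbrener and Bruna (2020) construct such a class for many nonreversible chains. We take the class as given and construct the chain. Positive results cover local optima for reversible chains (Ollivier, 2018) and wide networks near initialization (Cai et al., 2019). We know of no earlier classification of the convergent classes for FORE or on-policy FQE.

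## 2 Setup and Fitted Recursions

### 2.1 The adjoint Bellman recursion

Let $\nu$ be the offline distribution on the state–action space $\mathcal X$. A *problem* consists of an initial law $d_0\ll\nu$, a Markov kernel $P$ on $\mathcal X$ with $\nu P\ll\nu$, and a discount $\gamma\in[0,1)$. Here $P$ is the state–action kernel of the target policy. Every kernel arises in this way, since we allow MDPs with one action.

For nonnegative $\omega\in L^1(\nu)$, let $\mathsf B\omega$ be the $\nu$-density of
$$(1-\gamma)d_0+\gamma(\omega\nu)P .$$
The occupancy ratio $\omega_\star$ is the unique fixed point of $\mathsf B$.

Let $\mathcal H$ be a class of bounded measurable functions that is closed under adding constants. Put $\omega_h=e^h/E_\nu e^h$ and $\mathcal W=\{\omega_h:h\in\mathcal H\}$. Population FORE starts in $\mathcal W$ and iterates
$$\omega^{(k+1)}\in\operatorname*{arg\,min}_{\omega\in\mathcal W}\mathrm{KL}(\mathsf B\omega^{(k)}\,\|\,\omega).$$
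Equivalently, it minimizes $\log E_\nu e^h-E_\nu\{(\mathsf B\omega^{(k)})h\}$ over $\mathcal H$.

The problem is *realizable* if $\omega_\star\in\mathcal W$. In that case $\log\mathsf B\omega$ is bounded for $\omega\in\mathcal W$, because $\mathsf B$ preserves bounds of the form $c^{-1}\omega_\star\le\omega\le c\,\omega_\star$.

### 2.2 On-policy fitted Q-evaluation

An *on-policy problem* consists of a kernel with $\nu P=\nu$, a discount $\gamma<1$, and a bounded reward $r$. It is realizable if the solution of $Q_\star=r+\gamma PQ_\star$ lies in $\mathcal H$. FQE starts in $\mathcal H$ and iterates
$$Q^{(k+1)}\in\operatorname*{arg\,min}_{Q\in\mathcal H}E_\nu(r+\gamma PQ^{(k)}-Q)^2 .$$

For either method, a *fixed point* is a candidate that globally minimizes its own update loss. It is *spurious* if it differs from the target.

## 3 Convergence on α-Convex Classes

For $\alpha\ne0$, call $\mathcal H$ **$\alpha$-convex** if $\{e^{\alpha h}:h\in\mathcal H\}$ is convex. Call it $0$-convex if it is convex. Define
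$$\psi_\alpha(z)=\frac{e^{-\alpha z}-1+\alpha z}{\alpha^2},\qquad f_\alpha(t)=\int_1^t\psi_\alpha'(\log s)\,ds,\qquad D_\alpha(u\|v)=E_\nu\{v f_\alpha(u/v)\},$$
with $\psi_0(z)=z^2/2$. Both $\psi_\alpha$ and $f_\alpha$ are strictly convex and nonnegative, and $\psi_\alpha(0)=f_\alpha(1)=0$. In the following examples, $g$ ranges over a convex set of functions, positive when $\alpha\neq0$.

| $\alpha$ | Ratio model | $D_\alpha(\omega\Vert\omega_\star)$ |
|---|---|---|
| $1$ | $\omega\propto g$ | $\mathrm{KL}(\omega_\star\Vert\omega)$ |
| $1/2$ | $\omega\propto g^2$ | $2E_\nu(\sqrt\omega-\sqrt{\omega_\star})^2$ |
| $0$ | $\omega\propto e^g$ | $\mathrm{KL}(\omega\Vert\omega_\star)$ |
| $-1$ | $\omega\propto1/g$ | $\chi^2(\omega\Vert\omega_\star)/2$ |

**Lemma 3.1 (KL projection does not increase $D_\alpha$).** *Let $\mathcal H$ be $\alpha$-convex. Let $u$ be a probability density with bounded logarithm, and let $\bar u$ be a KL projection of $u$ onto $\mathcal W$. Then $D_\alpha(\bar u\|v)\le D_\alpha(u\|v)$ for every $v\in\mathcal W$.*

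*Proof.* For $h,g\in\mathcal H$, the path $h_t=\alpha^{-1}\log\{(1-t)e^{\alpha h}+te^{\alpha g}\}$ stays in $\mathcal H$. When $\alpha=0$, use the straight segment. In both cases
$$\partial_th_t|_{t=0}=-\psi_\alpha'(h-g).\tag{1}$$
Take $h=\log\bar u$ and $g=\log v$. The loss $\log E_\nu e^{h_t}-E_\nu(uh_t)$ has nonnegative derivative at zero, so
$$E_\nu\{(u-\bar u)f_\alpha'(\bar u/v)\}\ge0 .$$
Now integrate the tangent inequality $vf_\alpha(u/v)\ge vf_\alpha(\bar u/v)+(u-\bar u)f'_\alpha(\bar u/v)$. ∎

**Theorem 3.2 (Contraction).** *Let $\mathcal H$ be $\alpha$-convex. In every realizable problem, FORE satisfies*
$$D_\alpha(\omega^{(K)}\|\omega_\star)\le\gamma^KD_\alpha(\omega^{(0)}\|\omega_\star).$$
*In every realizable on-policy problem, FQE satisfies*
$$E_\nu\psi_\alpha(Q^{(K)}-Q_\star)\le\gamma^KE_\nu\psi_\alpha(Q^{(0)}-Q_\star).$$
*In particular, both sequences converge to their targets in $L^1(\nu)$.*

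*Proof.* Joint convexity and data processing for $f$-divergences give $D_\alpha(\mathsf B\omega\|\mathsf B\omega_\star)\le\gamma D_\alpha(\omega\|\omega_\star)$. Apply Lemma 3.1 with $v=\omega_\star$.

For FQE, write $\Delta_k=Q^{(k)}-Q_\star$. The regression target is $Q_\star+\gamma P\Delta_k$. By (1), optimality along the path from $Q^{(k+1)}$ to $Q_\star$ gives
$$E_\nu\{(\gamma P\Delta_k-\Delta_{k+1})\psi_\alpha'(\Delta_{k+1})\}\ge0.$$
The tangent inequality, Jensen's inequality and $\nu P=\nu$ then give
$$E_\nu\psi_\alpha(\Delta_{k+1})\le E_\nu\psi_\alpha(\gamma P\Delta_k)\le\gamma E_\nu\psi_\alpha(\Delta_k).$$
Convergence in $L^1$ follows because, for each $\eta>0$, $|z|\le\eta+C_\eta\psi_\alpha(z)$ and $|t-1|\le\eta+C_\eta f_\alpha(t)$. ∎

Neither algorithm needs to know $\alpha$, and the proof uses only first-order optimality. For example, FORE converges over mixtures of given ratios. Ordinary least-squares FQE converges over the nonlinear class $c+\alpha^{-1}\log\sum_j\theta_je^{\alpha Q_j}$, where the $Q_j$ are given and $\theta$ lies in the simplex.

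## 4 Classification of Analytic Classes

### 4.1 Necessity of α-convexity

This section uses two conditions.

**(A1)** *Analytic parametrization.* The sets $\mathcal X\subset\mathbb R^m$ and $\Theta\subset\mathbb R^d$ are compact and convex with nonempty interiors, and $\nu$ has a positive Lebesgue density on $\mathcal X$. The class is $\mathcal H=\{h_\theta+c:\theta\in\Theta,\ c\in\mathbb R\}$, where $h_\theta(x)$ is real-analytic on a neighborhood of $\Theta\times\mathcal X$.

**(A2)** *Rank.* The $d\times m$ matrix $\partial_\theta\partial_xh_\theta(x)$ has rank at least two at some point.

Condition (A1) allows redundant and singular parametrizations. Condition (A2) asks only that the parameters can change the input gradient in two independent directions somewhere.

**Theorem 4.1 (Classification).** *Under (A1) and (A2), the following are equivalent.*

1. *$\mathcal H$ is $\alpha$-convex for some $\alpha\in\mathbb R$.*
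2. *In every realizable problem, every FORE sequence converges to $\omega_\star$ in $L^1(\nu)$.*
3. *No realizable problem has a spurious FORE fixed point.*
4. *In every realizable on-policy problem, every FQE sequence converges to $Q_\star$ in $L^1(\nu)$.*
5. *No realizable on-policy problem has a spurious FQE fixed point.*

A class can fail by being a nonconvex piece of a power family, or by being curved in every power scale. To separate these cases, let $p$ be the largest dimension, over $\theta$, of $\operatorname{span}\{\partial_{\theta_i}h_\theta\}$ modulo constants. Condition (A2) gives $p\ge2$.

Call $\mathcal H$ **$\alpha$-flat** if $\{e^{\alpha h}:h\in\mathcal H\}$ spans a space of dimension $p+1$, the least possible. For $\alpha=0$, use the span of $\mathcal H-\mathcal H$. Call a fixed point *attracting* if all sequences started sufficiently near it converge to it geometrically. Nearness in $\mathcal H$ is measured by $\|h\|=\operatorname{Var}_\nu(h)^{1/2}$.

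**Theorem 4.2 (Almost every wrong answer can attract).** *Assume (A1) and (A2), and suppose that $\mathcal H$ is not $\alpha$-flat for any $\alpha$. For Lebesgue-almost every $(\theta,\theta_\star)\in\Theta^2$, there is $\gamma_0<1$ such that the following hold for every $\gamma\in(\gamma_0,1)$.*

- *In some problem with discount $\gamma$ and true ratio $\omega_{h_{\theta_\star}}$, the ratio $\omega_{h_\theta}$ is an attracting spurious fixed point of FORE.*
- *In some on-policy problem with discount $\gamma$ and $Q_\star=h_{\theta_\star}$, the function $h_\theta+E_\nu(h_{\theta_\star}-h_\theta)$ is an attracting spurious fixed point of FQE.*

*Proof sketch.* Call two functions dependent if their gradients in $x$ are everywhere parallel. Suppose that no nonconstant tangent function at $h_\theta$ is dependent on the error $h_\theta-h_{\theta_\star}$. A separation argument then produces a kernel whose Bellman residual at $h_\theta$ is orthogonal to the tangent space. Extra mixing within level sets of the error makes this fixed point attracting.

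By analyticity, the supposition holds either for almost all pairs or for none. If it holds for none, letting $\theta_\star\to\theta$ leads, in local coordinates, to
$$\partial_i\partial_jh+\alpha\,\partial_ih\,\partial_jh\in\operatorname{span}(1,\partial_1h,\dots,\partial_ph).$$
Symmetry of third derivatives forces $\alpha$ to be constant, and the equation integrates to $\alpha$-flatness. Appendices A–C give the full proofs of both theorems.

**Nature of the failure.** Every projection in Theorem 4.2 is solved to global optimality. The kernels are reversible and uniformly ergodic, and $d_0$, $\nu P$ and the target occupancy have $\nu$-densities bounded above and below.

Sampling does not remove the failure. The proof gives a closed neighborhood that the update maps into its interior, and the empirical loss converges uniformly on $\Theta^2$. With probability tending to one, empirical iterates started in that neighborhood therefore never leave it.

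### 4.2 Links and neural networks

**Corollary 4.3.** *Assume (A1) with $m\ge2$.*

*(i) Let $\omega\propto\sigma(\theta_0+\beta^\top x)$, where $(\theta_0,\beta)\in\Theta$ and $\sigma$ is positive, nonconstant and analytic. If $\sigma(t)=(a+bt)^{1/\alpha}$ or $\sigma(t)=e^{a+bt}$, then FORE converges in every realizable problem. For every other $\sigma$, the conclusions of Theorem 4.2 hold.*

*(ii) Let $h_\theta$ be a fully connected network with biases, at least one hidden layer, a linear output, and $\Theta=[-B,B]^d$. Suppose its activation is analytic on $\mathbb R$, nonconstant, and bounded on a half-line. Then the conclusions of Theorem 4.2 hold.*

Part (i) admits the identity, square and exponential links, and excludes softplus and sigmoid. Part (ii) covers tanh, sigmoid, softplus, GELU and SiLU networks of any width and depth.

## 5 Finite-Sample Guarantees for Squared Classes

The new classes also have a statistical benefit. Consider any problem on any measurable space. Let $\mathcal F$ be a convex class of functions with values in $[0,M]$ that contains the constant $1$. Suppose it has a $1/n$-cover of size $N$ in supremum norm.

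We observe $n$ i.i.d. transitions with $X\sim\nu$ and $X^+\sim P(X,\cdot)$, and $n$ i.i.d. draws $X^0\sim d_0$. Write $P_n$ for the sample average. Start from $\hat f_0=1$ and apply the Poisson-loss form of FORE (van der Laan and Kallus, 2026a, Section 3.3) to the ratios $f^2$:
$$\hat f_{k+1}\in\operatorname*{arg\,min}_{f\in\mathcal F}P_n\big[f^2(X)-(1-\gamma)\log f^2(X^0)-\gamma\hat f_k^2(X)\log f^2(X^+)\big].$$
Each step is a convex program. We set $0\log0=0$ and assume that the minima are attained.

**Theorem 5.1 (Fitted FORE with a square link).** *Let $\varepsilon=\inf_{f\in\mathcal F}\|f-\sqrt{\omega_\star}\|_{L^2(\nu)}$. There is a universal constant $C$ such that, with probability at least $1-\delta$, for all $K$,*
$$\|\hat f_K-\sqrt{\omega_\star}\|_{L^2(\nu)}^2\le C\left(\frac{1+\gamma}2\right)^K+\frac C{(1-\gamma)^2}\left\{\varepsilon^2+\frac{M^2\log(3N/\delta)}n\right\}.$$

**Bound terms.** The terms measure iteration, approximation and sampling error. If $\mathcal F$ lies in a $d$-dimensional linear space, then $\log N\lesssim d\log(3Mn)$. If the left side equals $e^2$, reweighting by $\hat f_K^2$ evaluates every reward bounded by one with population error at most $e(2+e)$.

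**Comparison with the log link.** Theorem 4.2 of van der Laan and Kallus (2026a) assumes log-ratios bounded by $R$, a positive target with a polynomial lower tail, and subexponential initial and successor densities. Its constant is polynomial in $e^{2R}$. Theorem 5.1 replaces these assumptions by an upper bound on the candidates, with the same horizon exponent in the sampling term. Their bound has one fewer horizon factor on the approximation term and uses a finer complexity measure.

## 6 Conclusion

Convexity of the log-ratios is one member of a one-parameter family of conditions under which realizability suffices for FORE. Under (A1) and (A2), there are no others. The same classes are exactly those on which on-policy FQE always converges, although the two methods minimize different losses.

**Limitations.** The converse does not cover ReLU networks, trees, or classes that violate (A2). It is a worst-case statement over kernels, discounts and initializations. We do not quantify $\gamma_0$ or the basins of attraction, so guarantees for short horizons or particular initializations remain possible on other classes.

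## Appendix

Appendix A constructs spurious fixed points, and Appendix B shows that only flat classes escape the construction. Appendix C combines these results, and Appendix D proves Theorem 5.1.

Appendices A–C assume (A1) and (A2) and regard $\mathcal H$ as a compact subset of $L^2(\nu)$ modulo constants, with norm $\|\cdot\|$. For a vector of functions $\phi$, write $\phi_a=a^\top\phi$.

For smooth $s,e$ on $\mathcal X$, let $s\wedge e$ be the matrix-valued function with entries $\partial_{x_i}s\,\partial_{x_j}e-\partial_{x_j}s\,\partial_{x_i}e$. Call $s,e$ *dependent* if $s\wedge e\equiv0$. Call them *comonotone* if $\{s(x)-s(x')\}\{e(x)-e(x')\}\ge0$ for all $x,x'$.

If $s,e$ are not dependent, then $(s,e)$ is a submersion into $\mathbb R^2$ on some open set. Hence they are not comonotone. Moreover, $s$ is not almost everywhere a measurable function of $e$, because graphs are null sets in the plane.

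## A Construction of spurious fixed points

### A.1 A common form of the two updates

Fix a target $h_\star\in\mathcal H$ and use the following notation.

| | $\mu$ | $\rho_h$ | $R(h,g)$ |
|---|---|---|---|
| FORE | $\omega_{h_\star}\nu$ | $\omega_h/\omega_{h_\star}$ | $\mathrm{KL}(\omega_h\Vert\omega_g)$ |
| FQE | $\nu$ | $h-h_\star$ | $\Vert h-g\Vert^2/2$ |

In both cases $\rho_h$ is a strictly increasing function of $h-h_\star$, and
$$R(h,g)\ge c\|h-g\|^2\quad\text{on }\mathcal H\tag{2}$$
for some $c>0$. For FORE, this follows from $R(h,g)=\int_0^1(1-t)\operatorname{Var}_{\omega_{h+t(g-h)}\nu}(g-h)\,dt$, since these densities are uniformly bounded below.

An *edge measure* is a symmetric nonnegative measure $J$ on $\mathcal X^2$ whose marginal $\bar J$ is at most a constant multiple of $\mu$. Its Dirichlet form is
$$\mathcal E_J(f,g)=\tfrac12\int\{f(x)-f(x')\}\{g(x)-g(x')\}\,J(dx,dx').$$

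**Lemma A.1.** *Let $J\ge2\mu\otimes\mu$ be an edge measure. For every sufficiently small $\epsilon>0$, there is a realizable problem with target $h_\star$ and $\gamma=1-\epsilon$ whose update, modulo constants, is*
$$h\longmapsto\operatorname*{arg\,min}_{g\in\mathcal H}\{R(h,g)+\epsilon\,\mathcal E_J(\rho_h,g)\}.\tag{3}$$

*Proof.* Add to $\epsilon(J-\mu\otimes\mu)$ the measure $\mu-\epsilon\bar J$ placed on the diagonal. For small $\epsilon$, the sum is nonnegative and symmetric with marginal $\gamma\mu$. Write it as $\gamma\mu(dx)P(x,dx')$. Then $P$ is $\mu$-reversible, we may take $P(x,\cdot)\ge\epsilon\mu$, and
$$\gamma E_\mu(fPg)+\epsilon\,E_\mu f\,E_\mu g=E_\mu(fg)-\epsilon\,\mathcal E_J(f,g).\tag{4}$$

For FORE, take $d_0=\mu$, so that the target occupancy is $\mu$. Since $\mu$ and $\nu$ are comparable and $\mu P=\mu$, the measure $\nu P$ is comparable to $\nu$. Equation (4) with $f=\rho_h$ gives
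$$E_\nu\{(\mathsf B\omega_h)g\}=E_\nu(\omega_hg)-\epsilon\mathcal E_J(\rho_h,g),$$
which yields (3).

For FQE, take $r=h_\star-\gamma Ph_\star$. For centered $g$, equation (4) gives
$$E_\nu\{(r+\gamma Ph)g\}=E_\nu(hg)-\epsilon\mathcal E_J(\rho_h,g).$$
Minimizing the squared loss over the intercept yields (3). ∎

The FQE intercept obeys $E_\nu(Q^{(k+1)}-h_\star)=\gamma E_\nu(Q^{(k)}-h_\star)$. Fixed points and attracting fixed points of (3) therefore give those of FQE, after shifting their mean to $E_\nu h_\star$.

### A.2 Choosing the edge measure

**Lemma A.2.** *Let $h\in\mathcal H$ and let $\phi:\mathcal X\to\mathbb R^p$ be continuous. Suppose that $\zeta\in\mathbb R^p$ satisfies $a^\top\zeta>0$ for every $a\ne0$ such that $\phi_a$ is comonotone with $h-h_\star$. Then $\mathcal E_J(\rho_h,\phi)=t\zeta$ for some $t>0$ and some edge measure $J\ge2\mu\otimes\mu$.*

*Proof.* As $J$ ranges over all edge measures, the vectors $\mathcal E_J(\rho_h,\phi)$ form a convex cone $\mathcal C$. Suppose $\zeta\notin\operatorname{int}\mathcal C$. Separation gives $a\ne0$ with
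$$a^\top\zeta\le0\le\mathcal E_J(\rho_h,\phi_a)\quad\text{for all }J.$$
Take $J=\mu_A\otimes\mu_{A'}+\mu_{A'}\otimes\mu_A$, where $\mu_A,\mu_{A'}$ are the conditional laws of $\mu$ on balls shrinking to $x,x'$. In the limit,
$$\{\rho_h(x)-\rho_h(x')\}\{\phi_a(x)-\phi_a(x')\}\ge0.$$
Thus $\phi_a$ is comonotone with $h-h_\star$, which contradicts the hypothesis.

Hence $\zeta\in\operatorname{int}\mathcal C$. For large $t$, the vector $\zeta-t^{-1}\mathcal E_{2\mu\otimes\mu}(\rho_h,\phi)$ equals $\mathcal E_{J'}(\rho_h,\phi)$ for some $J'$. Take $J=2\mu\otimes\mu+tJ'$. ∎

### A.3 Local coordinates and attraction

A *chart at $\theta$* is an analytic map $\vartheta$ from a ball $U\subset\mathbb R^p$ into $\operatorname{int}\Theta$, with $\vartheta(0)=\theta$, such that $y\mapsto h_{\vartheta(y)}$ is an immersion and a homeomorphism onto a neighborhood of $h_\theta$ in $\mathcal H$. Within a chart, we write $h_y$ for $h_{\vartheta(y)}$. The functions $\partial_{y_i}h_y$ form a basis of $\operatorname{span}\{\partial_{\theta_i}h_\theta\}$ at $\vartheta(y)$, modulo constants.

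**Lemma A.3.** *Almost every $\theta\in\Theta$ admits a chart.*

*Proof.* The map $F(\theta)=h_\theta$ into $L^2(\nu)/\mathbb R$ is analytic with maximal rank $p$. Choose a bounded linear map $\Lambda$ into $\mathbb R^p$ such that $G=\Lambda F$ has rank $p$ somewhere, and hence almost everywhere. Preimages of null sets under $G$ are null. By Sard's theorem, almost every value of $G$ is regular.

Fix a regular value $z_0$. Near each point of the compact fiber $\Theta\cap G^{-1}(z_0)$, the derivatives of $F$ and $G$ have the same kernel. Thus locally $F=\Psi\circ G$ with $\Psi$ analytic. By compactness, there are a ball about $z_0$ and finitely many distinct analytic maps $\Psi_j$ on it with the following property: every $h\in\mathcal H$ with $\Lambda h$ in the ball equals some $\Psi_j(\Lambda h)$. Outside a null subset of the ball, the values $\Psi_j(z)$ are distinct. Countably many such balls cover the regular values.

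Therefore almost every $\theta$ is interior and has a regular value $z=G(\theta)$ at which these branches are distinct. All elements of $\mathcal H$ near $h_\theta$ then lie on one branch, so they are determined by their images under $\Lambda$. An analytic local section through $\theta$ with $G(\vartheta(y))=z+y$ is a chart. ∎

**Proposition A.4.** *Fix a chart and put $\phi=\nabla_yh_y|_{y=0}$. Suppose that no $\phi_a$ with $a\ne0$ is dependent on $h_0-h_\star$. Then there is an edge measure $J\ge2\mu\otimes\mu$ such that $h_0$ is an attracting spurious fixed point of (3) for all small $\epsilon>0$.*

*Proof.* The hypothesis implies that $h_0-h_\star$ is nonconstant. Define
$$V_J(y)=\mathcal E_J(\rho_{h_y},\nabla_yh_y).$$
Lemma A.2 applies with $\zeta=0$ and gives $J_0\ge2\mu\otimes\mu$ with $V_{J_0}(0)=0$.

Let $Z=\rho_{h_0}(X)$ with $X\sim\mu$. Let $J_1$ be the law of two independent draws from the conditional law of $X$ given a common value of $Z$. Then
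$$\mathcal E_{J_1}(f,g)=E_\mu\operatorname{Cov}(f,g\mid Z),$$
which vanishes when $f=\rho_{h_0}$. Consequently
$$V_{J_1}(0)=0,\qquad DV_{J_1}(0)=E_\mu\{\kappa\operatorname{Cov}(\phi\mid Z)\},$$
where $\kappa=Z>0$ for FORE and $\kappa=1$ for FQE. This matrix is positive definite, since no $\phi_a$ with $a\ne0$ is a function of $Z$. Take $J=J_0+tJ_1$ with $t$ large. Then $V_J(0)=0$, and $A=DV_J(0)$ has positive definite symmetric part.

Let $I(y)$ be the Hessian of $y'\mapsto R(h_y,h_{y'})$ at $y'=y$. It is positive definite by (2). For $(\epsilon,y)$ near zero, the implicit function theorem gives a unique nearby critical point $y'=\tau(\epsilon,y)$ of the objective in (3). It is smooth and satisfies
$$\tau(0,y)=y,\qquad\tau(\epsilon,0)=0,\qquad\partial_\epsilon\tau(0,y)=-I(y)^{-1}V_J(y).$$

Comparison with $g=h_y$ shows that every global minimizer $g$ has $R(h_y,g)=O(\epsilon)$. By (2), it lies in the chart near the origin, and so equals $h_{\tau(\epsilon,y)}$. Finally,
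$$D_y\tau(\epsilon,0)=\mathrm{Id}-\epsilon I(0)^{-1}A+O(\epsilon^2).$$
For small $\epsilon>0$, this matrix has operator norm below one in the norm $\{y^\top I(0)y\}^{1/2}$. Hence $\tau(\epsilon,\cdot)$ is a contraction near its fixed point $0$. ∎

## B Rigidity of the parametrization

We repeatedly use the following fact.

**(F)** If a continuous function on a connected set multiplies a finite-dimensional function space containing $1$ into itself, then it is constant.

Indeed, its powers are linearly dependent, so it takes finitely many values.

**Lemma B.1 (Generic directions).** *Let $\phi_1,\dots,\phi_p$ be analytic and linearly independent modulo constants. Suppose their Jacobian has rank at least two somewhere. For every $b$ in a dense open subset of $\mathbb R^p$, the relation $\phi_a\wedge\phi_b=0$ implies $a\in\mathbb Rb$.*

We call such $b$ *generic*.

*Proof.* The linear map $L_b:a\mapsto\phi_a\wedge\phi_b$ depends linearly on $b$, so it has maximal rank on a dense open set of nonzero $b$. Fix such a $b$ and $a\in\ker L_b$. Since the rank is locally constant, $a$ extends to a smooth function $a(b')\in\ker L_{b'}$. Let $A$ be its derivative at $b$. Then
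$$\phi_{Ae}\wedge\phi_b+\phi_a\wedge\phi_e=0\qquad\text{for all }e\in\mathbb R^p.$$

By analyticity, there is a ball in $\mathcal X$ on which $\nabla\phi_b\ne0$ and the Jacobian has rank at least two. On it, $\nabla\phi_a=\lambda\nabla\phi_b$ for a continuous function $\lambda$. The last display says that $\nabla\phi_{Ae}-\lambda\nabla\phi_e$ is parallel to $\nabla\phi_b$.

At each $x$ in the ball, the rank condition supplies $\xi\perp\nabla\phi_b(x)$ with $\ell=\partial_\xi\phi(x)\ne0$. Then $\ell^\top Ae=\lambda(x)\ell^\top e$ for all $e$, so $\lambda(x)$ is an eigenvalue of $A$. By continuity, $\lambda$ is constant. Thus $\phi_{a-\lambda b}$ is constant on the ball, and hence on $\mathcal X$. This gives $a=\lambda b$. ∎

**Proposition B.2 (Rigidity).** *Take a chart in which, for each $y$, the $x$-Jacobian of $\nabla_yh_y$ has rank at least two somewhere. Suppose that, for all $y,y'\in U$, some $a^\top\nabla_yh_y$ with $a\ne0$ is dependent on $h_{y'}-h_y$. Then $\mathcal H$ is $\alpha$-flat for some $\alpha$.*

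*Proof.* Write $h_i,h_{ij},h_{ijk}$ for derivatives in $y$. Put
$$\phi=(h_1,\dots,h_p),\qquad H_b=\sum_{i,j}b_ib_jh_{ij},\qquad T_y=\operatorname{span}(1,h_1,\dots,h_p).$$
In the first two steps, $y$ is fixed.

*Step 1: a second-order dependence.* Let $b$ be generic. Apply the hypothesis to $y'=y+tb$. There are unit vectors $a_t$ with
$$\phi_{a_t}\wedge\{\phi_b+\tfrac t2H_b+O(t^2)\}=0,$$
where the remainder is measured in $C^1(\mathcal X)$. Thus $L_ba_t=O(t)$. Since $L_b$ is injective on $b^\perp$, we may rescale so that $a_t=b+tz_t$ with $z_t\perp b$ bounded.

Divide by $t$ and pass to a subsequence along which $2z_t\to c(b)$. This gives
$$(H_b-\phi_{c(b)})\wedge\phi_b=0 .\tag{5}$$
Together with $c(b)\perp b$, equation (5) is an injective linear system whose coefficients are polynomial in $b$. Hence $c$ is smooth on the generic set.

*Step 2: the dependence is quadratic.* Choose a generic $b^0$ and an interior point $x^0$ at which $\nabla\phi_{b^0}\ne0$ and the Jacobian of $\phi$ has rank at least two. Near $(b^0,x^0)$, use $\phi_b$ as one of the coordinates on $\mathcal X$. Equation (5) then gives a smooth function $\Phi(b,z)$ with
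$$H_b(x)-\phi_{c(b)}(x)=\Phi(b,\phi_b(x)).\tag{6}$$

Fix a nearby pair $(b,z)$. By the rank condition, the level set $\{\phi_b=z\}$ contains a short curve $\Gamma$ in this neighborhood along which $\phi$ is nonconstant. Let $\mathcal A$ be the restriction of $T_y$ to $\Gamma$.

In (6), replace $b$ by $b+te$ and differentiate three times at $t=0$. Since $H_b$ is quadratic in $b$, the resulting left side lies in $T_y$. All partial derivatives of $\Phi$ are constant along $\Gamma$. Therefore, on $\Gamma$,
$$\kappa\phi_e^3+3(\lambda^\top e)\phi_e^2\in\mathcal A\quad\text{for all }e,\qquad\kappa=\Phi_{zzz}(b,z),\quad\lambda=\nabla_b\Phi_{zz}(b,z).$$

Suppose $\kappa\ne0$. The functions $u_e=\phi_e+\lambda^\top e/\kappa$ on $\Gamma$ form a linear space $\mathcal U$ with $\mathcal A=\mathbb R+\mathcal U$, and $u_e^3\in\mathcal A$. By polarization, every product of three elements of $\mathcal U$ lies in $\mathcal A$. Each $u_e$ therefore multiplies $\operatorname{span}(1,\mathcal U,\mathcal U\cdot\mathcal U)$ into itself. By (F), $\phi$ is constant on $\Gamma$, a contradiction.

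Suppose $\kappa=0$ and $\lambda\ne0$. Then $\phi_e^2\in\mathcal A$ for a dense set of $e$, and hence for all $e$. By polarization, $\mathcal A$ is closed under products, which again contradicts (F).

Thus $\Phi_{zz}$ is locally constant in $(b,z)$. Call its value $-2\alpha$. By (6) and analyticity in $x$, we have $H_b+\alpha\phi_b^2\in T_y$ for all $b$ near $b^0$. This expression is a quadratic form in $b$, so
$$h_{ij}+\alpha(y)h_ih_j\in T_y\qquad\text{for all }i,j.\tag{7}$$

*Step 3: $\alpha$ is constant.* The argument parallels Schur's lemma in Riemannian geometry. By (F), at each $y$ some product $h_ih_j$ lies outside $T_y$. Hence $\alpha(y)$ is unique and smooth, and
$$h_{ij}=-\alpha h_ih_j+G_{ij}+c_{ij},\qquad G_{ij}=\sum_lG_{ij}^lh_l,$$
where the coefficients $G_{ij}^l(y)$ and $c_{ij}(y)$ are smooth and symmetric in $i,j$.

Differentiate in $y_k$ and substitute the same identity for every second derivative. Modulo $T_y$,
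$$h_{ijk}\equiv-(\partial_k\alpha)h_ih_j+2\alpha^2h_ih_jh_k-\alpha(G_{ik}h_j+G_{jk}h_i+G_{ij}h_k).$$
Every term except the first on the right is symmetric in $i,j,k$. Exchanging $i$ and $k$ gives
$$\{(\partial_k\alpha)h_i-(\partial_i\alpha)h_k\}\,h_j\in T_y\qquad\text{for all }j.$$
By (F), the function in braces is constant. For $i\ne k$, linear independence gives $\partial_i\alpha=\partial_k\alpha=0$. Since $p\ge2$, $\alpha$ is constant on $U$.

*Step 4: integration.* Suppose $\alpha\ne0$ and put $u=e^{\alpha h_y}$. The functions $u,\partial_1u,\dots,\partial_pu$ form a basis of $uT_y$. By (7),
$$\partial_i\partial_ju=\alpha u(h_{ij}+\alpha h_ih_j)\in uT_y.$$
This basis thus solves a linear differential system along every segment in $U$. Its span is therefore a fixed space $V$ of dimension $p+1$. It follows that $e^{\alpha h_\theta}\in V$ for an open set of $\theta$, and by analyticity for all $\theta\in\Theta$.

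If $\alpha=0$, the same argument shows that $T_y$ is a fixed space, which then contains $\mathcal H-\mathcal H$. ∎

## C Proofs of the classification results

### C.1 Proof of Theorem 4.2

For $(\theta,\theta_\star)\in\Theta^2$, consider the span of the $d$ functions
$$\partial_{\theta_i}h_\theta\wedge(h_\theta-h_{\theta_\star}).$$
Its dimension is at most $p$.

Suppose the dimension is below $p$ for every pair. By (A2) and analyticity, for almost every $\theta$ the matrix $\partial_\theta\partial_xh_\theta$ has rank at least two at some $x$. Lemma A.3 gives a chart at one such $\theta$. After shrinking, this chart satisfies the hypotheses of Proposition B.2. Then $\mathcal H$ is flat, a contradiction.

Hence some $p\times p$ minor of the Gram matrix of these functions is not identically zero. It is analytic, so the dimension is $p$ for almost every pair. For almost every pair, $\theta$ also admits a chart. Dimension $p$ then means that no nonconstant tangent function at $h_\theta$ is dependent on $h_\theta-h_{\theta_\star}$. Apply Proposition A.4 and Lemma A.1. ∎

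### C.2 Proof of Theorem 4.1

Theorem 3.2 shows that statement 1 implies statements 2 and 4, which imply 3 and 5 respectively. Assume 3 or 5. By Theorem 4.2, $\mathcal H$ is $\alpha$-flat for some $\alpha$. We show that it is $\alpha$-convex.

*Global coordinates.* For $\alpha\ne0$, let $V$ be the span of $\{e^{\alpha h}:h\in\mathcal H\}$. Parametrize the affine space $\{v\in V:E_\nu v=1\}$ as $v_y=v_0+y^\top w$, with $y\in\mathbb R^p$. Put $h_y=\alpha^{-1}\log v_y$ on the open convex set $O=\{y:v_y>0\text{ on }\mathcal X\}$.

For $\alpha=0$, put $h_y=h_0+y^\top w$ on $O=\mathbb R^p$, where $h_0\in\mathcal H$ and $(1,w)$ is a basis of the span of $\mathcal H-\mathcal H$.

In both cases, $y\mapsto h_y$ is an injective immersion modulo constants, and $\mathcal H$ corresponds to a compact set $Y\subset O$. It suffices to prove that $Y$ is convex. We use three properties.

- By (2) and compactness, $R(h_y,h_{y'})\ge c|y-y'|^2$ on $Y$.
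- The interior of $Y$ is dense in $Y$, because $\theta\mapsto y$ is continuous and has rank $p$ almost everywhere.
- Lemma B.1 applies to $\nabla_yh_y$ at every $y$. For $\alpha=0$, this is (A2). For $\alpha\ne0$, we have $T_y=V/v_y$, so each element of $T_{y'}$ is a ratio of elements of $T_y$. The Jacobian rank at $x$ is therefore independent of $y$, and (A2) again suffices.

*Convexity.* Suppose $z\in\operatorname{conv}(Y)\setminus Y$. Let $y$ be a Euclidean nearest point of $Y$ to $z$, and put $\zeta=y-z$ and $\phi=\nabla_yh_y$. Then
$$\zeta^\top(y'-y)\ge-\tfrac12|y'-y|^2\qquad\text{for all }y'\in Y.\tag{8}$$
Since $z\in\operatorname{conv}(Y)$, some $y_\star\in Y$ satisfies $\zeta^\top(y-y_\star)>0$. Perturbing $y_\star$ within $Y$, we may assume that $b=y-y_\star$ is generic. Take $h_\star=h_{y_\star}$.

The error $h_y-h_\star$ equals $-\alpha^{-1}\log(1-\alpha\phi_b)$, or $\phi_b$ when $\alpha=0$. It is thus strictly increasing in $\phi_b$. If $a\ne0$ and $\phi_a$ is comonotone with this error, Lemma B.1 shows that $a$ is a positive multiple of $b$. In particular, $a^\top\zeta>0$.

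Lemma A.2 now gives $J$ and $t>0$ with $\mathcal E_J(\rho_{h_y},\phi)=t\zeta$. Taylor's theorem on $\operatorname{conv}(Y)$ and (8) yield, for $y'\in Y$,
$$\mathcal E_J(\rho_{h_y},h_{y'}-h_y)\ge t\zeta^\top(y'-y)-C|y'-y|^2\ge-C'|y'-y|^2 .$$
For small $\epsilon<c/C'$, the unique minimizer in (3) at $h=h_y$ is $h_y$ itself. By Lemma A.1, this is a spurious fixed point, a contradiction. ∎

### C.3 Proof of Corollary 4.3

For a nonconstant analytic $\ell$, the mixed derivative matrix of $\ell(\theta_0+\beta^\top x)$ has rows $\ell''\beta^\top$ and $\ell'e_i^\top+x_i\ell''\beta^\top$, where $e_i$ are the coordinate vectors. Its rank is $m$ wherever $\ell'\ne0$, so (A2) holds.

(i) The listed links give $\alpha$-convex classes, because $\Theta$ is convex. Conversely, suppose the class is $\alpha$-flat. Put $q=\sigma^\alpha$, or $q=\log\sigma$ when $\alpha=0$.

All second parameter derivatives of $q(\theta_0+\beta^\top x)$ lie in a space of dimension $p+1\le m+2$. They equal $q''(\theta_0+\beta^\top x)$ times the monomials of degree at most two. There are $\binom{m+2}2>m+2$ such monomials. Hence $q''\equiv0$, and $\sigma$ is one of the listed links.

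(ii) Keep one unit per hidden layer, fix the weights between these units at nonzero values, and disconnect the other units. The class then contains the functions $c\,\chi(\theta_0+\beta^\top x)$, where $\chi$ is analytic, nonconstant and bounded on a half-line. In particular, $\chi$ is not a polynomial, and (A2) holds.

For $\alpha\ne0$ and $\beta\ne0$, the functions $\exp\{\alpha c\,\chi(\theta_0+\beta^\top x)\}$ with distinct $c$ are linearly independent. For $\alpha=0$, the $k$-th derivatives in $\beta$ are $c\chi^{(k)}(\theta_0+\beta^\top x)$ times the monomials of degree $k$. They span at least $k+1$ dimensions for every $k$. The class is therefore not flat for any $\alpha$. ∎

## D Proof of the finite-sample bound

Using convexity to avoid a lower bound on the fitted density is a classical device (van de Geer, 2000). Our truncation of the score is in the spirit of Baraud, Birgé and Sart (2017). In this appendix, $\|\cdot\|$ is the $L^2(\nu)$ norm, $\eta=(1-\gamma)/40$, and $L=1/(2\eta)$.

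**Lemma D.1.** *Let $b>0$, $g,v\ge0$, and $s=\min(g/b,L)-1$. Then*
$$v^2(s-\eta s^2)+b(b-g)\ge(1-4\eta)(b-g)^2-(1+2\eta)(v-g)^2 .$$

*Proof.* Put $q=g/b$. For $q\le L$, expansion gives
$$v^2s+b(b-g)=(b-g)^2-(v-g)^2+q(v-b)^2 .$$
If $q\le1$, then $|vs|\le|v-g|+|b-g|$, which proves the claim.

If $1\le q\le L$, then $vs=(q-1)(v-b)+(g-b)$. Hence $\eta v^2s^2\le q(v-b)^2+2\eta(b-g)^2$, which again suffices.

If $q>L$, then $s-\eta s^2\ge(L-1)/2$. Minimizing over $v$ gives
$$\tfrac{L-1}2v^2+(v-g)^2\ge\tfrac{L-1}{L+1}g^2\ge(1-4\eta)g^2 .$$
Finally, $(1-4\eta)g^2+b(b-g)\ge(1-4\eta)(b-g)^2$, because $\eta\le1/8$. ∎

*Proof of Theorem 5.1.* Fix a deterministic $g\in\mathcal F$ with $\|g-\sqrt{\omega_\star}\|\le\varepsilon':=\varepsilon+n^{-1/2}$.

*First-order optimality.* Write $a=\hat f_k$ and $b=\hat f_{k+1}$. Since $1\in\mathcal F$, the loss at $b$ is finite. Thus $b>0$ at each sample point whose logarithmic term has positive weight. Omitting terms of weight zero, optimality in the direction $g-b$ gives
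$$P_n\big[\{b(b-g)\}(X)+(1-\gamma)(g/b-1)(X^0)+\gamma a^2(X)(g/b-1)(X^+)\big]\le0 .$$

*Discretization.* Take the cover elements in $[0,M]$, shift them by $\mp1/n$, and truncate to $[0,M]$. This gives at most $N^2$ deterministic pairs $(a',b')$ with $b'>0$. One of them satisfies $0\le a-a'\le2/n$ and $0\le b'-b\le2/n$. Put $s=\min(g/b',L)-1$ and
$$Z_1=\{b'(b'-g)\}(X),\qquad Z_2=(1-\gamma)s(X^0),\qquad Z_3=\gamma a'^2(X)s(X^+).$$
We have $b(b-g)\ge b'(b'-g)-4M/n$ and $a^2\le a'^2+4M/n$. The optimality inequality therefore implies
$$P_n(Z_1+Z_2+Z_3)\le8M/n.\tag{9}$$

*Concentration.* Each $Z_j\ge-M^2$, and $e^{-z}\le1-z+z^2$ for $z\ge-1$. Apply Chernoff's bound with parameter $\eta/M^2$, and put $t=\log(3N^2/\delta)$. With probability at least $1-\delta$, for all pairs and all $j$,
$$P_nZ_j\ge EZ_j-\frac\eta{M^2}EZ_j^2-\frac{M^2t}{\eta n}.\tag{10}$$
This event does not depend on $k$.

Let $v=\{\mathsf B(a'^2)\}^{1/2}$. Since $M\ge1$,
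$$E(Z_2+Z_3)=E_\nu(v^2s),\qquad EZ_2^2+EZ_3^2\le M^2E_\nu(v^2s^2),\qquad EZ_1^2\le M^2\|b'-g\|^2 .$$
Combining (9), (10) and Lemma D.1 gives
$$(1-5\eta)\|b'-g\|^2\le(1+2\eta)\|v-g\|^2+\frac{3M^2t}{\eta n}+\frac{8M}n .\tag{11}$$

*Iteration.* Squared Hellinger distance between finite measures is jointly convex and satisfies data processing. Therefore $\|v-\sqrt{\omega_\star}\|\le\sqrt\gamma\,\|a'-\sqrt{\omega_\star}\|$. With $x_k=\|\hat f_k-g\|$, it follows that
$$\|v-g\|\le\sqrt\gamma\,x_k+2\varepsilon'+2/n,\qquad x_{k+1}\le\|b'-g\|+2/n .$$
Apply $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$ to both inequalities and use (11):
$$x_{k+1}^2\le\frac{(1+\eta)^2(1+2\eta)}{1-5\eta}\,\gamma x_k^2+\frac C\eta\left(\varepsilon^2+\frac{M^2t}n\right).$$
The first fraction is at most $e^{10\eta}\le1+20\eta$, so the coefficient of $x_k^2$ is at most $(1+\gamma)/2$. Sum the geometric series. The theorem follows from $x_0\le\sqrt2+\varepsilon'$ and $\|\hat f_K-\sqrt{\omega_\star}\|\le x_K+\varepsilon'$. ∎
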